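# Deciding Termination of the Exact Zone Search for Timed Automata Models with Observer Clocks

Claude

*Autonomous unpublished manuscript*

## Abstract

The execution time of a timed automaton (TA) is commonly measured by an observer clock that is never extrapolated. Al-Bataineh, Reynolds and French showed that the zone search may then fall back to exact zones and run forever. We ask whether one can tell in advance if the search on exact zones, with the usual inclusion test, will stop. For diagonal-free TA the answer depends on the search order.

For breadth-first search the problem is PSPACE-complete. This order stops whenever any order does, and it then stores at most exponentially many zones. For depth-first search with a given order of edges the problem is undecidable. This holds with one bounded clock, two resettable observers and the constants 0 and 1, even on automata for which breadth-first search stops in polynomial time. If there is only one observer and all other clocks are bounded, termination of depth-first search is decidable.

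## 1 Introduction

This paper studies the problem of predicting whether the forward analysis of a timed automaton terminates. The analysis computes exact zones and discards every zone that is included in a stored one. Given a TA and a search order, the problem asks whether it stops after finitely many steps.

Model checkers normally avoid the issue by extrapolating zones. Extrapolation loses clock values, so execution time is measured by an observer clock $\delta$ that is exempt from it [BFH+01]. Al-Bataineh, Reynolds and French [ARF16] examined the search that extrapolates only the constraints not involving $\delta$ and then canonicalizes. They showed that canonicalization can restore the bounds just removed, which brings the search back to exact zones, and they gave cyclic automata on which it never stops. They went on to design a different algorithm for the worst case execution time (WCET). Their examples raise a question that they do not pursue: can the automata on which the exact search stops be recognised?

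To illustrate, take one location, a clock $z$, an observer $\delta$, and two self-loops that reset $z$. Loop $a$ has guard $z\le 1$ and loop $b$ has no guard. Let $\mathcal A_1$ have only $a$, and let $\mathcal A_2$ have both. The two automata have the same reachable configurations, and both have infinite WCET. The sequence $a^k$ yields the zone $z=0\wedge\delta\le k$, so no search of $\mathcal A_1$ stops. Loop $b$ yields the zone $z=0$, which includes all the others, so breadth-first search (BFS) of $\mathcal A_2$ stops. Depth-first search (DFS) of $\mathcal A_2$ stops if it tries $b$ first, and does not if it tries $a$ first.

We prove three results for diagonal-free TA.

1. Termination of BFS is PSPACE-complete. There is an exponential depth beyond which a terminating BFS never stores a zone (Theorems 3.3 and 6.1).
2. Termination of DFS is undecidable, already with one bounded clock and two observers that may be reset (Theorem 4.3).
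3. Termination of DFS is decidable if there is one observer and all other clocks are bounded (Theorem 5.2).

The second result uses no extension of the TA model. The automaton never reads its observers. The search reads them through the inclusion test, and its list of stored zones serves as the memory of a counter machine.

When all clocks other than the observers are bounded by the extrapolation constant, partial extrapolation changes nothing. For such automata our decidability and undecidability results therefore apply also to the partially extrapolated search with the inclusion test.

**Related Work.** The possible divergence of exact forward analysis has long been known. The usual response is to enforce termination by extrapolation [DT98] or by simulation tests; see the survey [BGH+22], and [BCM16] for optimal reachability. To our knowledge, deciding termination of the exact search has not been considered.

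Herbreteau and Tran [HT15] showed that, with the inclusion test, the search order strongly affects the number of zones visited. Herbreteau, Srivathsan and Walukiewicz [HSW11] showed that one extra clock can enlarge a zone graph exponentially. Both works concern the cost of searches that are guaranteed to stop.

The reachability relation of a TA is definable in linear arithmetic [CJ99, FQSW19]. This describes the union of the reachable zones, which does not determine termination, as $\mathcal A_1$ and $\mathcal A_2$ show.

We borrow three ideas. Guessing the last reset of a clock and counting time units from there is taken from [FQSW19]. The separation of small and large values follows the pattern of Rackoff [Rac78]. The use of visited vertices as memory goes back to Reif's proof that ordered DFS of finite graphs is P-complete [Rei85].

Section 2 fixes the definitions. Section 3 treats BFS. Sections 4 and 5 treat DFS with two observers and with one. Section 6 gives the complexity results and Section 7 concludes. Proofs are in the appendix.

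## 2 Preliminaries

### 2.1 Timed Automata

**Definition 1.** A *timed automaton* $\mathcal A=(L,l_0,X,I,E)$ has finitely many locations $L$, an initial location $l_0$, a finite nonempty set $X$ of clocks, an invariant $I(l)$ for each location, and finitely many edges $E$. An edge $(l,l',\phi,R)$ has a source, a target, a guard and a set of clocks to reset. Guards and invariants are conjunctions of constraints $x\sim c$, where $c\in\mathbb N$ and ${\sim}\in\{<,\le,=,\ge,>\}$. The edges leaving each location are listed in a fixed order.

Constants are written in binary, and $M$ is the largest one. The zero valuation $\mathbf 0$ satisfies $I(l_0)$. A clock is an *observer* if it occurs in no guard and no invariant, and is *tested* otherwise. Observers may be reset.

### 2.2 Zones and Their Matrices

Let $X_0=X\cup\{x_0\}$, where $x_0$ always has value 0. A *zone* is a set of valuations defined by constraints $x-y<c$ and $x-y\le c$, with $x,y\in X_0$ and $c\in\mathbb Z$.

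For real $r$ put $[r]=\lfloor r\rfloor+\lceil r\rceil$. Then $r\le c$ iff $[r]\le 2c$, and $r<c$ iff $[r]\le 2c-1$. The canonical difference bound matrix of a nonempty zone $Z$ can thus be written
$$D_Z(x,y)=\sup\{[v(x)-v(y)]:v\in Z\}\in\mathbb Z\cup\{\infty\}.$$
We have $Z\subseteq Z'$ iff $D_Z\le D_{Z'}$ entrywise.

A *state* is a pair $(l,Z)$ with $Z$ nonempty. Its *successor* by the edge $(l,l',\phi,R)$ is $(l',Z')$, provided $Z'$ is nonempty, where
$$Z'=\{(v+t)[R:=0] : v\in Z,\ t\ge0,\ v+t\models I(l)\wedge\phi\}\cap I(l').$$
Its matrix is computable in polynomial time [BY04]. We write $s_w=(l_w,Z_w)$ for the state obtained from $s_\varepsilon=(l_0,\{\mathbf 0\})$ by the edge sequence $w$, and $D_w$ for its matrix. These are the *reachable* states.

The state $(l,Z)$ is *covered* by $(l',Z')$ if $l=l'$ and $Z\subseteq Z'$. It is covered by a set if it is covered by a member of the set. Successors are monotone with respect to covering.

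### 2.3 The Exact Zone Search

**Algorithm 1.** The exact zone search.

```
PASSED := ∅;  WAIT := {s_ε}
while WAIT ≠ ∅
    remove a state s from WAIT
    if s is not covered by PASSED then
        add s to PASSED
        add the successors of s to WAIT
```

A state added to PASSED is *stored*, and any other removed state is *discarded*. BFS uses a queue for WAIT. DFS uses a stack, with the successor by the first edge on top. Equivalently, DFS is a recursive procedure Visit$(s)$ that either discards $s$, or stores it and calls Visit on its successors in order.

**Definition 2.** $\mathcal A$ is *bounded* if every tested clock is at most $M$ in every reachable zone.

The partial extrapolation of [ARF16] leaves entries involving an observer untouched, and changes any other entry only if its constant lies outside $[-M,M]$. On a bounded automaton it is therefore the identity.

## 3 Termination of Breadth-First Search

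Termination of BFS is a property of the set of reachable states. A *finite cover* is a finite set of reachable states that covers every reachable state. The *generation* of an entry of WAIT is the length of the edge sequence that produced it.

**Lemma 3.1.** *The following are equivalent.*

- *(a) Algorithm 1 stops for some order of removal.*
- *(b) There is a finite cover.*
- *(c) For some $h$, every $s_w$ with $|w|=h+1$ is covered by some $s_u$ with $|u|\le h$.*
- *(d) BFS stops.*

*If (c) holds for $h$, then BFS stores no state of generation above $h$.*

To bound $h$, we express each matrix entry as a maximum over the paths of a finite automaton.

**Lemma 3.2.** *For each ordered pair $k=(x,y)$ of distinct elements of $X_0$ there is a finite automaton $\mathcal B_k$ over the alphabet $E$, with silent transitions, integer weights in $[-2,2]$ and $2^{\mathrm{poly}(|\mathcal A|)}$ vertices, such that:*

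1. *each vertex records the current location of $\mathcal A$;*
2. *the nonzero weights on an accepting path all have the same sign;*
3. *the total weights of the accepting paths labelled $w$ are exactly the numbers $[v(x)-v(y)]$ with $v\in Z_w$.*

Let $d=|X|(|X|+1)$ be the number of pairs. Let $\mathcal B$ be the product of the automata $\mathcal B_k$, in which letters are read jointly and silent transitions are interleaved. Its weights lie in $\mathbb Z^d$. The construction gives an explicit bound $S=2^{\mathrm{poly}(|\mathcal A|)}$ on its number of vertices. Put
$$H=(6dS)^{d+1}.$$

**Theorem 3.3.** *If $\mathcal A$ has a finite cover, then every reachable state is covered by some $s_u$ with $|u|\le H$. Hence BFS stops iff it stores no state of generation $H+1$.*

The large positive entries of a matrix can be pumped without lowering its small entries. A finite cover must therefore contain a zone in which the large entries are infinite. Such a zone can be replaced by one with a short edge sequence, because an infinite entry is witnessed by a single unbounded delay.

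## 4 Depth-First Search with Two Observers

### 4.1 The Construction

A *two-counter machine* has counters $c_1,c_2$, initially 0, and finitely many instructions. An instruction is one of the following:

- an *increment* of $c_i$, which has one branch;
- a *test* of $c_i$, which has a zero branch and a nonzero branch that decrements $c_i$;
- *halt*.

Each branch names a target instruction. Execution starts at instruction 1, which is not halt. The halting problem for these machines is $\Sigma_1$-complete [Min67].

Given such a machine $\mathcal C$, we build a TA $\mathcal A_{\mathcal C}$ with no invariants, a tested clock $z$ and observers $x,y$. Write $\langle q,a,b\rangle$ for the state at $q$ whose zone is the single point $x=a$, $y=b$, $z=1$. A *jump* is an edge with guard $z=1$ that does not reset $z$. It resets no clock unless we say so. From a state $\langle q,a,b\rangle$ a jump takes no time.

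A counter will be the difference between the numbers of points stored at two places. All instructions on that counter must share these places, but a shared location forgets which instruction entered it. We solve this with rings. The search goes round a ring until it meets its point of entry, and that point determines the exit.

There is a location $p_j$ for each non-halting instruction $j$, a location $r_\beta$ for each branch $\beta$, and a location $t_j$ for each test $j$. The locations $p_j$ and $r_\beta$ are called *scanners* and are enumerated as $q_1,\dots,q_m$. The remaining locations, and all edges in their order, are as follows.

1. **Rings.** The ring $\mathrm{Inc}_i$ has a location $(\mathrm{Inc}_i,j)$ for each instruction $j$ on $c_i$. The ring $\mathrm{Dec}_i$ has a location $(\mathrm{Dec}_i,j)$ for each test $j$ of $c_i$. Each ring is ordered cyclically. Put $\mathrm{out}(\mathrm{Dec}_i,j)=t_j$. Put $\mathrm{out}(\mathrm{Inc}_i,j)=r_\beta$, where $\beta$ is the only branch of $j$ if $j$ is an increment, and its zero branch otherwise. If $g'$ follows $g$ in a ring, then $g$ has a jump to $g'$ and then a jump to $\mathrm{out}(g')$.

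2. **Tests.** If $j$ tests $c_i$, then $t_j$ has a jump to $(\mathrm{Inc}_i,j)$ and then a jump to $r_\beta$, where $\beta$ is the nonzero branch of $j$.

3. **Scanners.** The scanner $q_k$ has the following edges.
   - If $k<m$, a *flood edge* to $f_{k+1}$, with guard $z=0$, resetting all clocks.
   - A *probe*. For $p_j$, with $j$ on $c_i$, this is a jump resetting $y$. It leads to $(\mathrm{Inc}_i,j)$ if $j$ is an increment and to $(\mathrm{Dec}_i,j)$ if $j$ is a test. For $r_\beta$ with non-halting target $j'$, it is a jump to $p_{j'}$ resetting $x$. If the target is halt, it is an unguarded edge to $f_1$ resetting all clocks.
   - A *step edge*, with guard $z=1$, resetting $z$. It leads to a location $\hat q_k$ whose only edge is a jump back to $q_k$. Together these two edges take $\langle q_k,a,b\rangle$ to $\langle q_k,a+1,b+1\rangle$.

4. **Flooding.** For each $k$ there is a path $f_k\to f_k'\to f_k''\to q_k$. Its first edge is unguarded and resets $\{x,z\}$ if $q_k$ is some $p_j$, and $\{y,z\}$ otherwise. The second is unguarded and resets $z$. The third has guard $z\le1$ and no reset.

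5. **Start.** The initial location has a jump to $p_1$ resetting $x$ and $y$, and then an unguarded edge to $f_1$ resetting all clocks.

Every edge into $f_k$ resets all clocks. The path from $f_k$ therefore always produces the same state $(q_k,F_k)$, where
$$F_k=\begin{cases}\{z\le1,\ z\le x\le y\}&\text{if }q_k\text{ is some }p_j,\\ \{z\le1,\ z\le y\le x\}&\text{otherwise.}\end{cases}$$
Every edge either resets $z$ or bounds it by 1, so $\mathcal A_{\mathcal C}$ is bounded.

### 4.2 Correctness

**Lemma 4.1.** *If $\mathcal C$ does not halt, then DFS of $\mathcal A_{\mathcal C}$ does not stop. If $\mathcal C$ halts, then DFS eventually stores all the states $(q_k,F_k)$.*

**Lemma 4.2.** *Under any order, if PASSED comes to cover all the states $(q_k,F_k)$, then the search of $\mathcal A_{\mathcal C}$ stops. BFS of $\mathcal A_{\mathcal C}$ always stops in time polynomial in $|\mathcal C|$.*

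Termination of a given search is recursively enumerable, so the two lemmas give the following.

**Theorem 4.3.** *Termination of DFS is $\Sigma_1$-complete, and hence undecidable. This holds for bounded TA with one tested clock, two observers and constants in $\{0,1\}$, even on a family on which BFS stops in polynomial time.*

## 5 Depth-First Search with One Observer

In this section $\mathcal A$ is bounded and has exactly one observer $\delta$. Following [ARF16], we split a matrix into the entries that involve $\delta$ and the remaining *dot entries*. That paper looks for a cycle along which the dot entries repeat while $\delta$ grows. For Algorithm 1 this does not prove divergence, since a stored zone may cut off a later round. We therefore require the relevant part of PASSED to repeat as well.

Let $\lambda(s)$ and $\mu(s)$ be the infimum and supremum of $\delta$ in a reachable state $s$. Call $s$ *capped* if $\mu(s)<\infty$. The *type* of $s$ consists of its location, its dot entries, and, for $y\in X_0\setminus\{\delta\}$, the numbers
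$$D(y,\delta)+2\lambda(s)\qquad\text{and}\qquad D(\delta,y)-2\mu(s).$$
If $s$ is uncapped, then all the entries $D(\delta,y)$ are infinite, and the type records this instead. We identify a state with its triple (type, $\lambda$, $\mu$). Covering extends to arbitrary triples by comparing the corresponding matrices. An edge is *resetting* if it resets $\delta$.

**Lemma 5.1.** *There are finitely many types, and the following hold.*

1. *If $s'$ covers $s$, then $\lambda(s)\ge\lambda(s')$ and $\mu(s)\le\mu(s')$. Whether $s'$ covers $s$ depends only on their types, on $\min(\lambda(s)-\lambda(s'),M+1)$ and, if both are capped, on $\mu(s')-\mu(s)$.*
2. *The type of a state determines whether its successor by a given edge exists, and the type of that successor. For a resetting edge it determines the successor itself. For other edges it determines the change in $\lambda$, which is nonnegative, and the change in $\mu$; an uncapped state stays uncapped.*
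3. *There is a computable $B\ge0$ such that, whenever non-resetting edges lead from a reachable state $s$ to a capped state $t$,*
$$\mu(t)\ge\mu(s)-B,\qquad \lambda(t)-\lambda(s)\le\mu(t)-\mu(s)+B.$$

**Definition 3.** The *cone* of a capped state $s$ is the set of triples $(\tau,\lambda,\mu)$ with $\lambda\ge\lambda(s)$ and $\mu\ge\mu(s)-B$. Suppose DFS stores $s$. The *view* of $s$ consists of its type and the set of triples in its cone that are covered just before $s$ is stored, translated by $(-\lambda(s),-\mu(s))$.

**Definition 4.** Two distinct capped states $s,s'$ stored by DFS form a *repetition* if:

- $s'$ is stored during the call that stores $s$;
- no state produced by a resetting edge is stored after $s$, up to and including $s'$;
- $\mu(s')\ge\mu(s)$, and $s$ and $s'$ have the same view.

**Theorem 5.2.** *For a bounded TA with one observer, DFS fails to stop iff a repetition occurs. Termination of DFS is therefore decidable for these automata.*

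Among bounded automata, two is thus the least number of observers for which Theorem 4.3 holds.

## 6 Complexity

**Theorem 6.1.** *Termination of BFS is PSPACE-complete for diagonal-free TA. A terminating BFS stores $2^{\mathrm{poly}(|\mathcal A|)}$ states.*

By Lemma 3.1, deciding whether some search order terminates is also PSPACE-complete. DFS has no comparable bound, since any computable bound would decide its termination.

**Corollary 1.** *No computable function of $|\mathcal A|$ bounds the number of states stored by a terminating DFS, even for bounded TA with three clocks.*

| Automata | Does BFS stop? | Does DFS stop? |
|---|---|---|
| bounded, no observer | always | always |
| bounded, one observer | in PSPACE | decidable |
| bounded, two observers | in PSPACE | undecidable |
| all diagonal-free TA | PSPACE-complete | undecidable |

Table 1: Termination of the exact zone search. In the first row there are only finitely many reachable zones.

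## 7 Conclusion and Future Work

We have shown that divergence of the exact zone search can be predicted under breadth-first order and cannot be predicted under depth-first order. When clocks must be kept precise, BFS is the safe choice: no other order terminates on more automata, and its divergence shows at a known depth.

Three questions remain. We have not treated partial extrapolation on automata with unbounded tested clocks, where it may alter zones. Theorem 5.2 gives no complexity bound. Finally, we do not know whether one can decide that the search stops under every order.

## Appendix A. Proofs

### A.1 Proof of Lemma 3.1

If the search stops, the final set PASSED covers $s_\varepsilon$ and all successors of its own members. By monotonicity it is a finite cover, so (a) implies (b). The implications from (b) to (c) and from (d) to (a) are immediate.

For the remaining implication, we claim that once BFS has processed generation $i$, PASSED covers every $s_w$ with $|w|\le i$. This is clear for $i=0$. Suppose that after generation $i$ the state $s_w$ is covered by a stored state $s$. Then $s_{we}$ is covered by the successor of $s$ by $e$, which has generation at most $i+1$ and is covered once it is processed. This proves the claim.

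Under (c), every entry of generation $h+1$ is therefore discarded, and BFS stops. ∎

### A.2 Proof of Lemma 3.2

Regard every clock as reset at the start, and $x_0$ as reset at the start and by every edge. At the end of a run, $v(x)-v(y)$ is the date of the last reset of $y$ minus that of $x$.

Extend the locations of $\mathcal A$ by a set $G\subseteq\{x,y\}$ of clocks that have had their last reset. Initially $G$ is arbitrary. An edge may add to $G$ clocks that it resets, and is disabled if it resets a clock already in $G$. Locations with $G=\{x,y\}$ are accepting.

Add a clock $h$, reset when $G$ becomes a singleton. Put $\sigma=1$ if $G=\{x\}$ and $\sigma=-1$ if $G=\{y\}$. While $G$ is a singleton, allow a silent self-loop of weight $2\sigma$ that has guard $h=1$ and resets $h$. Split each edge that turns a singleton into $\{x,y\}$ into three copies, with additional guards $h=0$, $0<h<1$, $h=1$ and weights $0,\sigma,2\sigma$. All other weights are 0.

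Accepting runs of this TA project to runs of $\mathcal A$, and every run of $\mathcal A$ is such a projection. We have $[n+r]=2n+[r]$ for integers $n$, and $[-r]=-[r]$. The weight of an accepting run is therefore $[v(x)-v(y)]$.

Let $\mathcal B_k$ be the region automaton of this TA. It has exponentially many vertices, and its paths carry exactly the edge sequences of runs [AD94]. ∎

### A.3 Proof of Theorem 3.3

Accepting paths of the automata $\mathcal B_k$ with a common label can be chosen independently and combined into an accepting path of $\mathcal B$. By Lemma 3.2, $D_w(k)$ is the supremum of the $k$-th weight over the accepting paths labelled $w$.

Fix a reachable state $s_w$, and let $K_i=(6dS)^i$. One of the $d+1$ intervals $(K_i,K_{i+1}]$, $0\le i\le d$, contains none of the $d$ values $|D_w(k)|$. Denote it by $(K,K']$, so that $K'=6dSK\le H$. Call a coordinate $k$

- *small* if $|D_w(k)|\le K$;
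- *high* if $D_w(k)>K'$, including $D_w(k)=\infty$;
- *low* if $D_w(k)<-K'$.

**Pumping.** Choose an accepting path of $\mathcal B$ labelled $w$ whose weight equals $D_w(k)$ in each small coordinate and exceeds $K'$ in each high one. Mark the transitions that have nonzero weight in some small coordinate. By Lemma 3.2(2) there are at most $dK$ marks. They divide the path into at most $dK+1$ unmarked stretches.

For a high $k$, more than $3dSK$ transitions have positive $k$-th weight. More than $2dSK\ge(dK+1)S$ of them are unmarked. Some stretch thus contains two of them with the same source. It therefore contains a cycle whose weight is positive in coordinate $k$, zero in all small coordinates, and nonnegative in all high ones.

Insert $n$ extra copies of one such cycle for each high $k$. The result is an accepting path with the same last vertex. Its label $w_n$ satisfies $l_{w_n}=l_w$ and
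$$D_{w_n}(k)\ge D_w(k)\ \ (k\text{ small}),\qquad D_{w_n}(k)\ge n\ \ (k\text{ high}).$$
Some member $s_u$ of the finite cover covers $s_{w_n}$ for infinitely many $n$. Hence $l_u=l_w$ and
$$D_u(k)\ge D_w(k)\ \ (k\text{ small}),\qquad D_u(k)=\infty\ \ (k\text{ high}).$$

**Shortening.** For a high $k$, the accepting paths of $\mathcal B_k$ with the fixed label $u$ have unbounded weight. One of them therefore contains a silent cycle of positive weight. Choose an accepting path of $\mathcal B$ labelled $u$ that projects to such a path in each high coordinate, and has weight $b_k\ge D_w(k)$ in each small coordinate.

For each high $k$, mark one transition of that silent cycle. For each small $k$, mark the first $K$ transitions with nonzero $k$-th weight, or all of them if there are fewer. Delete cycles inside the unmarked stretches until none remains. This leaves an accepting path with the same last vertex and at most $dK+(dK+1)S\le K'/2$ transitions. Let $u'$ be its label. We compare $D_{u'}$ with $D_w$.

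- Let $k$ be small. If $b_k\ge0$, the new weight is at least $\min(b_k,K)$. If $b_k<0$, it is at least $b_k$. In both cases $D_{u'}(k)\ge D_w(k)$.
- Let $k$ be high. The projection to $\mathcal B_k$ still visits a vertex on a silent cycle of positive weight, so $D_{u'}(k)=\infty$.
- Let $k$ be low. The new weight is at least $-K'$, so $D_{u'}(k)>D_w(k)$.

Thus $s_{u'}$ covers $s_w$, and $|u'|\le H$. The second assertion follows from Lemma 3.1 and the finiteness of each generation. ∎

### A.4 Proof of Lemma 4.1

Suppose DFS enters a ring at $g$ with a point that is not covered at any location of the ring. It follows first edges and stores the point all the way round. At the predecessor of $g$, the first successor is already stored, so the search takes the second edge, to $\mathrm{out}(g)$.

Let $n_j$ be the number of times that $\mathcal C$ has executed instruction $j$ so far. We prove the following by induction. Whenever $\mathcal C$ is about to execute a non-halting instruction $j$, DFS is about to visit $\langle p_j,0,n_j\rangle$. At that moment only single points have been stored, none of them at a location $f_k,f_k',f_k''$, and there are numbers $a_i,b_i$ with $c_i=a_i-b_i$ such that:

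- **(I1)** The points $(x,y)$ stored at each location of $\mathrm{Inc}_i$ are exactly $(k,0)$ for integers $0\le k<a_i$. The same holds for $\mathrm{Dec}_i$ with $b_i$.
- **(I2)** For each non-halting $j'$, the points stored at $p_{j'}$ and $\hat p_{j'}$ satisfy $y-x<n_{j'}$. All states $\langle p_{j'},0,k\rangle$ with $k<n_{j'}$ are stored.
- **(I3)** Let $j'$ be an instruction on $c_i$ and $\beta$ a branch of it. If $j'$ is an increment, the points stored at $r_\beta$ and $\hat r_\beta$ satisfy $x-y<a_i$. If it is a test, those stored at $t_{j'}$, $r_\beta$ and $\hat r_\beta$ satisfy $x-y<b_i$.

The first edge of the initial location establishes this with all numbers 0. For the induction step, note that flood edges are disabled at points with $z=1$.

*Finding the first free point.* Let $j$ be an instruction on $c_i$. Put $a=a_i$ if it is an increment and $a=b_i$ if it is a test. The search visits $\langle p_j,k,n_j+k\rangle$ for $k=0,\dots,a$. These states, and the intermediate ones at $\hat p_j$, are new by (I2). The probe yields the point $(k,0)$. By (I1) it is discarded for $k<a$ and stored for $k=a$.

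*Updating the counter.* For an increment, the search goes round $\mathrm{Inc}_i$, which raises $a_i$ by one. It arrives at $\langle r_\beta,a,0\rangle$ for the branch $\beta$ of $j$.

For a test, it goes round $\mathrm{Dec}_i$, which raises $b_i$ by one. It arrives at $\langle t_j,a,0\rangle$, which is new by (I3). There are two cases.

- If $c_i$ was 0, then $a=a_i$. The search goes round $\mathrm{Inc}_i$, which raises $a_i$ too, and arrives at $\langle r_\beta,a,0\rangle$ for the zero branch.
- Otherwise $a<a_i$. The successor in $\mathrm{Inc}_i$ is discarded, and the search arrives at $\langle r_\beta,a,0\rangle$ for the nonzero branch.

In every case $\beta$ is the branch taken by $\mathcal C$, and $a_i-b_i$ is the new value of $c_i$. Raising $n_j$ by one restores (I2).

*Passing control.* Suppose the target $j'$ of $\beta$ is not halt. The search visits $\langle r_\beta,a+k,k\rangle$ for $k=0,\dots,n_{j'}$. These states and the intermediate ones have $x-y=a$, so they are new by (I3) as it held before this instruction. The probe yields $\langle p_{j'},0,k\rangle$, which is discarded for $k<n_{j'}$ by (I2). For $k=n_{j'}$ we reach the required situation, and (I1)–(I3) hold with the new numbers.

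This completes the induction. If $\mathcal C$ does not halt, DFS therefore does not stop.

If the target of $\beta$ is halt, the state $\langle r_\beta,a,0\rangle$ is again new, and its probe leads to $f_1$. The search reaches $(q_1,F_1)$ and stores it, since no single point covers it. The flood edge is the first edge of $q_1$ and is enabled in $F_1$, so the search goes on to store $(q_2,F_2)$. It continues in this way up to $(q_m,F_m)$. ∎

### A.5 Proof of Lemma 4.2

Inspection of the incoming edges shows that every reachable zone satisfies

- $x\le y$ at $p_j$ and $\hat p_j$;
- $y=0$ at the ring locations and at $t_j$;
- $y\le x$ at $r_\beta$ and $\hat r_\beta$.

The clock $z$ is reset on entering $\hat q_k$. Every successor by the jump $\hat q_k\to q_k$ is therefore covered by $(q_k,F_k)$.

Consider a moment at which all the states $(q_k,F_k)$ are covered. From then on, every state produced by an edge $\hat q_k\to q_k$ or $f_k''\to q_k$ is discarded. Any state stored later is thus obtained from a current member of WAIT by a sequence of jumps followed by at most three other edges.

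After the first jump we have $z=1$. Further jumps take no time and can only set $x$ or $y$ to 0. Given the first jump, they produce at most $4|L|$ different states. Only finitely many further states can be stored, each at most once, so the search stops.

The state $(q_k,F_k)$ is reached in $4k$ edges through the second edge of the initial location. By the claim in A.1, BFS covers all these states after generation $4m$. By the preceding paragraph it stops after $O(|L|)$ generations. The finite entries of the matrices then have absolute value $O(|L|)$, by the estimate at the start of A.8. With three clocks there are polynomially many such matrices. ∎

### A.6 Proof of Lemma 5.1

Tested clocks lie in $[0,M]$. Hence the dot entries lie in $[-2M,2M]$, and
$$-1\le D(y,\delta)+2\lambda\le 2M,\qquad -2M-1\le D(\delta,y)-2\mu\le0,$$
the latter for capped states. So there are finitely many types.

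(1) Compare the matrices entrywise. The entries $(x_0,\delta)$ and $(\delta,x_0)$ give the two inequalities. Given the types, the comparison of the entries $(\delta,y)$ depends only on $\mu(s')-\mu(s)$. That of the entries $(y,\delta)$ depends only on $\lambda(s)-\lambda(s')$, and by the bounds above it succeeds whenever this difference is at least $M+1$.

(2) View the matrix as a constraint graph on the dates of last resets. The successor is computed by adding a vertex for the date of the edge and taking shortest paths. The new vertex has no arc to or from $\delta$, because $\delta$ is not tested. The old matrix is canonical, so shortest paths and negative cycles need not pass through $\delta$.

Emptiness and the new dot entries thus depend only on the old dot entries. For a resetting edge these determine the whole successor. For any other edge, each new entry $(\delta,y)$ is a minimum of old entries $(\delta,y')$ plus bounds that depend only on the dot entries and the edge. The same holds for the entries $(y,\delta)$. Shifting the old row or column of $\delta$ by an integer number of time units shifts the new one equally, and an infinite row stays infinite. Finally, $\lambda$ cannot decrease because $\delta$ does not.

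(3) By (2), the capped types of reachable states and the non-resetting edges between them form a computable finite graph, weighted by the changes $(\Delta\lambda,\Delta\mu)$. Any cycle of this graph can be repeated forever from a reachable state. Since $\lambda\le\mu$ throughout, the cycle satisfies $0\le\Delta\lambda\le\Delta\mu$. Deleting cycles from a path therefore does not decrease $-\Delta\mu$ or $\Delta\lambda-\Delta\mu$. Let $B$ be the maximum of these two quantities over simple paths, including empty ones. ∎

### A.7 Proof of Theorem 5.2

**A repetition implies divergence.** Let $s,s'$ be a repetition, and let $\theta$ be the translation of $(\lambda,\mu)$ that takes $s$ to $s'$. Consider the part of the execution from the call that stores $s$ to the call that stores $s'$. Each state tested in this part is of one of two kinds. Either it is produced by a resetting edge and is discarded, or it is reached from $s$ by non-resetting edges and lies in the cone of $s$.

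By induction on steps, the execution from $s'$ follows the same edges and makes the same decisions:

- A state of the first kind recurs unchanged, by Lemma 5.1(2), and is still covered.
- A state $t$ of the second kind is replaced by $\theta(t)$. The state $t$ was discarded iff it was covered before $s$ was stored, or by a state stored since. Equality of views transfers the first condition to $\theta(t)$, and Lemma 5.1(1) transfers the second.

So $s''=\theta(s')$ is stored during the call for $s'$. The cone of $s'$ is contained in that of $s$. Hence the view of $s'$ is determined by the view of $s$ and the states stored from $s$ until $s'$, and the view of $s''$ is determined in the same way by the translated data. These two views are therefore equal, and $s',s''$ is again a repetition. Continuing in this way, DFS never stops.

**Divergence implies a repetition.** Suppose DFS does not stop. The calls that never return form an infinite branch $s_0,s_1,\dots$. Only finitely many states of each of the following kinds are ever stored:

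- states produced by resetting edges, by Lemma 5.1(2);
- uncapped states, since a later one of the same type must have smaller $\lambda$;
- states with $\mu$ below any given bound.

Hence $\mu(s_i)\to\infty$, and there is $i_0$ such that $s_{i_0}$ and all states stored later are capped and are produced by non-resetting edges. Let $P_0$ be the set of states stored before $s_{i_0}$. Choose $N\ge B$ above all finite values of $\lambda$ and $\mu$ in $P_0$, and put $\Lambda=N+M+1$.

*Claim.* There is $C\ge0$ such that, for all $k\ge i_0$, every state $t$ stored between $s_k$ and $s_{k+1}$ satisfies $\mu(t)\le\mu(s_k)+C$.

To prove the claim, consider the moment just before $s_{k+1}$ is stored. For every stored state other than $s_0,\dots,s_k$ the call has returned, so all its successors are covered. The capped states among $s_0,\dots,s_k$ have $\mu\le\mu(s_k)+N$.

One edge changes $\mu$ by a bounded amount, and the pair (type, $\min(\lambda,\Lambda)$) takes finitely many values. So there is a constant $C$, independent of $k$, with the following property. If $\mu(t)>\mu(s_k)+C$, then the chain of calls from $s_k$ to $t$ contains a state $t_1$ and a later state $t_2$ that agree on this pair and satisfy
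$$\mu(s_k)+N+B<\mu(t_1)<\mu(t_2).$$

Suppose this happens. Starting at $t_1$, repeat the edges from $t_1$ to $t_2$ forever. By Lemma 5.1 this gives an infinite sequence of capped states, all with $\mu>\mu(s_k)+N$, along which $\mu$ tends to infinity. Its first member is stored. If a member is covered by a capped stored state, then that state is not among $s_0,\dots,s_k$, so the next member is covered too.

Finitely many capped states cannot cover the whole sequence. Some member $t'$ is therefore covered by an uncapped stored state $o$, and $o\in P_0$. Let $t''$ be the corresponding member of the first round. It lies on the chain of calls and has the same type as $t'$.

If $\lambda(t_1)=\lambda(t_2)$, then $\lambda(t'')=\lambda(t')$. Otherwise both $\lambda(t'')$ and $\lambda(t')$ are at least $\Lambda\ge\lambda(o)+M+1$. In either case $o$ covers $t''$, by Lemma 5.1(1). But $t''$ was stored after $o$. This contradiction proves the claim.

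Put $C'=N+C+B$ and let $i\ge i_0$. By the claim and Lemma 5.1(2) and (3), every state $t$ stored before $s_i$ satisfies
$$\lambda(t)-\lambda(s_i)\le C'\qquad\text{and, if } t\text{ is capped,}\qquad\mu(t)-\mu(s_i)\le C'.$$
The contribution of $t$ to the view of $s_i$ depends only on its type and these differences. By Lemma 5.1(1), it is empty if the second difference is below $-B$, and it is the same for all values of the first difference that are at most $-M-1$.

There are thus finitely many possible contributions, and so the states $s_i$ have finitely many views. Since $\mu(s_i)\to\infty$, two of these states form a repetition.

**The decision procedure.** A view is effectively given by a Boolean combination of linear inequalities over the integers, so equality of views is decidable. Run DFS and check for a repetition whenever a state is stored. Either DFS stops or a repetition is found. ∎

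### A.8 Proof of Theorem 6.1

**Upper bound.** The zone $Z_w$ is defined by difference constraints on $|w|+1$ dates, with constants in $[-M,M]$. Finite entries of $D_w$ come from simple paths in this constraint graph, so their absolute values are at most $2M|w|+1$. For $|w|\le H+1$, the state $s_w$ therefore has polynomially many bits. With Theorem 3.3, this gives the bound on the number of stored states.

By Lemma 3.1 and Theorem 3.3, BFS diverges iff some $s_w$ with $|w|=H+1$ is not covered by any $s_u$ with $|u|\le H$. Whether a given state is so covered can be checked by guessing $u$ edge by edge, keeping only the current state and a binary counter. By Savitch's theorem this check is in PSPACE. Guessing $w$ in the same way and applying the check puts divergence in PSPACE, and hence also termination.

**Lower bound.** Reachability of a location $l_f$ is PSPACE-hard for TA without invariants [AD94]. Take such an instance, with at least two clocks, and add the following.

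- A location $q$ with a self-loop that has guard $x=1$ and resets only $x$, for some clock $x$.
- A new initial location with unguarded edges to $l_0$ and to $q$, both resetting all clocks.
- For each clock, an unguarded self-loop on $l_f$ that resets only that clock.
- An unguarded edge without resets from $l_f$ to every location.

If $l_f$ is unreachable in the original automaton, it remains unreachable. The zones at $q$ are then infinitely many distinct points, so there is no finite cover.

If $l_f$ is reachable, take any ordering $x_1,\dots,x_n$ of the clocks. Resetting them in this order at $l_f$ and then moving to a location $l$ gives the state $(l,\{x_1\ge\dots\ge x_n\ge0\})$. Every reachable zone is included in one of these zones, namely one given by the order of its last resets. These states form a finite cover.

By Lemma 3.1, BFS stops iff $l_f$ is reachable. ∎
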